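\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}{Informal theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eqdef}{\mathrel{\stackrel{\scriptscriptstyle\mathrm{def}}{=}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathtt{m}}
\newcommand{\h}{\mathtt{h}}
\newcommand{\rt}{\mathtt{r}}
\newcommand{\CJ}{\mathtt{C}_J}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Gsc}{G_{\mathrm{sc}}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{An Elementary Proof of the Generalization Bound\\ for Reasoning Probes on Looped Boolean Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

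\begin{document}
\maketitle

\begin{abstract}
Kratsios, Livieri and Neuman stated an $\mathcal{O}(1/\sqrt N)$ generalization bound for graph convolutional probes that query $N$ nodes of a looped Boolean circuit and are scored by the $\alpha$-th power of a Lipschitz loss. Their argument uses metric embeddings and optimal transport. We prove their inequality in about a page, using the Cauchy--Schwarz inequality, McDiarmid's inequality and a geometric series. The output of a probe at a node is bounded by a multiple of the stationary probability of that node, and these probabilities decay geometrically along each level of the circuit.

The leading constant, originally asserted to be absolute, needs a correction. We obtain the constant $3$ for $\alpha\ge 1/3$. For every $\alpha\in(0,1)$ we obtain $3/\sqrt\alpha$ if the probe has a convolutional layer, and $3\sqrt{\m}$ if it has none, where $\m$ is the number of gate types. Explicit examples show that these two orders of growth and the threshold $1/3$ are optimal.
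\end{abstract}

\section{Introduction}

A probe is an auxiliary model trained to read off what a larger system computes internally~\cite{AB}. In neural algorithmic reasoning~\cite{VB}, the larger system is regarded as executing a discrete algorithm. Kratsios, Livieri and Neuman~\cite{KLN} model this algorithm by a Boolean circuit with feedback, and the probe by a graph convolutional network (GCN) that predicts the gate at each node. Their main theorem~\cite[Theorem~3.1]{KLN} bounds the difference between the risk on $N$ sampled nodes and the risk on the whole circuit, uniformly over such probes. Its proof passes through a hitting-probability metric, two embedding theorems and Wasserstein concentration. We ask:
\begin{center}
\emph{Can the bound be read directly from the Laplacian that defines the probe?}
\end{center}

\paragraph{The stationary distribution as an envelope.}
It can. Let $\phi$ be the stationary distribution of the random walk on the looped circuit. The row of the Laplacian at a node $v$ has absolute sum $2\phi(v)$. Hence every network with a convolutional layer has output of size $\mathcal O(\phi(v))$ at $v$. All the loss functions therefore lie in one box around a fixed function, and the squared side lengths of this box have a small sum. Uniform convergence over a box is a variance computation.

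\subsection{Problem formulation}

\paragraph{The looped circuit.}
We use the model of~\cite{KLN}. Take a perfect $\nu$-ary tree of height $\h\ge1$, where $\nu\ge2$, and direct its edges toward the root $\rt$. Its leaves, from left to right, are $v_1,\dots,v_{\nu^{\h}}$. Its other vertices form the set $\Gamma$ of \emph{computation nodes}, of cardinality
\[
 s\eqdef\frac{\nu^{\h}-1}{\nu-1}\le\nu^{\h}.
\]
For $1\le l\le\h$ and $0\le j<\nu^{\h-l}$, let $u_{l,j}\in\Gamma$ be the node of level $l$ above the leaves $v_{j\nu^l+1},\dots,v_{(j+1)\nu^l}$. Add tape cells $T_0,\dots,T_{\nu^{\h}-1}$ and the edges
\[
 \rt\to T_0,\qquad T_i\to T_{i+1}\quad(0\le i<\nu^{\h}-1),\qquad T_i\to v_{i+1}\quad(0\le i<\nu^{\h}).
\]
The result is a strongly connected digraph $\Gsc$.

\paragraph{The probing task.}
Each $v\in\Gamma$ carries an unknown gate $\mathfrak g_v$ from a set $\{\mathfrak g^1,\dots,\mathfrak g^{\m}\}$ of $\m\ge2$ Boolean functions of $\nu$ bits. In each round the circuit is evaluated on the tape, the tape is shifted, and the value of the root is written to $T_0$. A probe receives the bits computed on $\Gamma$ in one round. It returns, for each node, a probability distribution on the gate set.

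\subsection{Overview and informal theorem}

\paragraph{Main contribution.}
We give a short proof of the inequality of~\cite[Theorem~3.1]{KLN}, for every exponent, depth, width, gate set and sampling distribution (Theorem~\ref{thm:main}). The only external result it needs is McDiarmid's inequality.

\begin{informal}
Fix the exponent $\alpha\in(0,1)$ and the number $\m$ of gate types. With probability at least $1-\delta$, the worst-case generalization gap of GCN probes is $\mathcal O(\sqrt{\log(2/\delta)/N})$, with the dependence on the circuit, the network and the loss stated in~\cite{KLN}. For $\alpha\ge1/3$ the remaining constant is absolute.
\end{informal}

\paragraph{Secondary (technical) contributions.}
In~\cite{KLN} a single absolute constant is asserted for all $\alpha$ and $\m$. \emph{That literal assertion is false, so we do not prove it.} Proposition~\ref{prop:sharp} gives counterexamples, which also show that our constants have the best possible order. In the other direction, our proof gives a bound that does not depend on the size of the circuit when $\alpha\ge1/2$.

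\paragraph{Organization.}
Section~\ref{s:prelim} fixes the definitions and Section~\ref{s:main} states the results. Section~\ref{s:discussion} interprets them and compares the method with earlier work. Appendices~\ref{a:conc} and~\ref{a:main} contain the whole proof of the main theorem. The examples, which that proof does not use, are in Appendix~\ref{a:sharp}.

\section{Preliminaries}\label{s:prelim}

Throughout, $\N=\{1,2,\dots\}$, and $\lesssim$, $\gtrsim$ hide positive absolute constants. For a matrix $W$, the $\ell^\infty$-operator norm $\|W\|_{\op}$ is its largest absolute row sum. For a measure $\lambda$ and a function $F$ on a finite set, $\lambda F\eqdef\sum_x\lambda(x)F(x)$.

\paragraph{Perron vector and graph Laplacian.}
Let $P$ be the transition matrix of the walk on $\Gsc$ that follows a uniformly chosen outgoing edge. Its stationary distribution, or \emph{Perron vector}, is the probability vector $\phi$ with
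\begin{equation}\label{eq:stationary}
 \phi(v)=\sum_w\phi(w)P(w,v).
\end{equation}
With $\Phi=\operatorname{diag}(\phi)$, Chung's combinatorial Laplacian~\cite{Chung} is the symmetric matrix
\begin{equation}\label{eq:laplacian}
 \Delta_{\Gsc}\eqdef\Phi-\tfrac12(\Phi P+P^\top\Phi).
\end{equation}
We write $\Delta_\Gamma$ for its principal submatrix indexed by $\Gamma$.

\paragraph{Graph convolutional networks.}
Fix a depth $L\in\N$, a number of hops $\mathrm p\in\N$, widths $d_0=1,d_1,\dots,d_L=\m-1$, and bounds $\beta_1,\dots,\beta_L>0$. Fix also a $1$-Lipschitz activation $\sigma:\R\to\R$ with $\sigma(0)=0$, which acts on matrices entrywise.

\begin{definition}\label{def:gcn}
A GCN is specified by matrices $W_l\in\R^{d_l\times d_{l-1}}$ with $\|W_l\|_{\op}\le\beta_l$. On a row vector $\mathbf x\in\{0,1\}^\Gamma$ it computes
\[
 \mathbf H_0=\mathbf x,\qquad
 \mathbf H_l=\sigma\big(W_l\mathbf H_{l-1}\Delta_\Gamma^{\mathrm p}\big)\quad(1\le l<L),\qquad
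 \mathbf H_L=W_L\mathbf H_{L-1}.
\]
Its output at $v\in\Gamma$ is column $v$ of $\mathbf H_L$.
\end{definition}

\begin{remark}[Two conventions]\label{rem:conventions}
We have made explicit two conventions from the proof of~\cite[Proposition~B.1(iii)]{KLN}. First, the subgraph induced on $\Gamma$ is not strongly connected when $\h\ge2$, so its Laplacian is understood by restriction from $\Gsc$; see also~\cite[Remark~B.2]{KLN}. Second, that proof uses that every network maps $\mathbf 0$ to $\mathbf 0$, which for $L\ge2$ is equivalent to $\sigma(0)=0$. Remarks~\ref{rem:offset} and~\ref{rem:offsetneeded} treat activations with $\sigma(0)\ne0$.
\end{remark}

\paragraph{Aitchison geometry.}
Let $\Delta_{\m}^\circ$ be the set of strictly positive probability vectors in $\R^{\m}$. The Aitchison distance $d_A$ between two of them~\cite{Aitchison} is the Euclidean distance between their images under $\mathbf p\mapsto(\log p_i-\frac1{\m}\sum_j\log p_j)_{i=1}^{\m}$. These images fill the hyperplane of vectors with sum zero. Taking coordinates in its orthonormal Helmert basis gives an isometry $\mathrm{ilr}$ from $(\Delta_{\m}^\circ,d_A)$ onto $(\R^{\m-1},\|\cdot\|_2)$. As in~\cite{KLN}, we identify the two spaces by this map, so a network output is a distribution on the gate set.

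\section{Setup and main result}\label{s:main}

Fix a round $t$, and let $\mathbf x\in\{0,1\}^\Gamma$ be the bits computed in that round. The hypothesis class $\mathcal H$ consists of the output maps $h:\Gamma\to\R^{\m-1}$ of all networks in Definition~\ref{def:gcn} on input $\mathbf x$.

For $\eta\in(0,1)$, the label $Q_\eta(v)\in\Delta_{\m}^\circ$ gives probability $\eta$ to $\mathfrak g_v$ and $(1-\eta)/(\m-1)$ to each other gate. The labels and the loss $J:\R^{\m-1}\times\R^{\m-1}\to[0,\infty)$ are assumed to satisfy, for constants $K_{\h}\ge0$ and $\CJ>0$,
\begin{equation}\label{eq:assumptions}
 \|Q_\eta(v)-Q_\eta(w)\|_2\le K_{\h},\qquad
 |J(\mathbf y,\mathbf z)-J(\mathbf y',\mathbf z')|\le\CJ\max\{\|\mathbf y-\mathbf y'\|_2,\|\mathbf z-\mathbf z'\|_2\}.
\end{equation}
Let $V_1,\dots,V_N$ be independent samples from a probability measure $\mu$ on $\Gamma$, with empirical measure $\mu^N$. For $\alpha\in(0,1)$, the snowflaked loss of $h$ at $v$ is
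\[
 F_h(v)\eqdef J(h(v),Q_\eta(v))^\alpha .
\]
The population risk is $\mathcal R^\alpha_{\mathbf x,t}(h)=\mu F_h$ and the empirical risk is $\mathcal R^{\alpha,N}_{\mathbf x,t}(h)=\mu^NF_h$. Put
\[
 \Gap\eqdef\sup_{h\in\mathcal H}\big|\mathcal R^\alpha_{\mathbf x,t}(h)-\mathcal R^{\alpha,N}_{\mathbf x,t}(h)\big|,\qquad
 B\eqdef\m^{1/2}\prod_{l=1}^L\beta_l,\qquad
 M\eqdef\max\Big\{\Big(\frac{3+\nu}2\Big)^{\mathrm p(L-1)}B,\ \nu^{\h},\ K_{\h}\Big\}.
\]

\begin{theorem}[Main result]\label{thm:main}
Let $\alpha,\delta\in(0,1)$ and $t,N\in\N$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \Gap\le C\,\big(\CJ M^{5/2}\big)^\alpha\Big(\frac1{\sqrt N}+\frac{\sqrt{\log(2/\delta)}}{\sqrt N}\Big),
\end{equation}
where $C=3/\sqrt\alpha$ if $L\ge2$, and $C=3\sqrt{\m}$ if $L=1$. One may take $C=3$ if $\alpha\ge1/3$, and also if $L,\h\ge2$ and $\alpha\ge\h^{-1}\log_2\h$.
\end{theorem}

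Inequality~\eqref{eq:main} is that of~\cite[Theorem~3.1]{KLN} with its implicit constant written out. The next result shows that this constant cannot be absolute over the whole range. We say that an instance of the setup \emph{requires} $C\ge c$ if~\eqref{eq:main}, with $\delta=1/2$ and any $C<c$, fails for every sample.

\begin{proposition}[Sharpness of the constant]\label{prop:sharp}
The following instances exist.
\begin{enumerate}
\item[(i)] For each $\alpha\le1/7$, one with $\nu=\m=L=2$, loss $J=d_A$ and uniform $\mu$ that requires $C\gtrsim1/\sqrt\alpha$.
\item[(ii)] For each $\h\ge4$ and each $\alpha$, one of height $\h$ with $\nu=\m=L=2$ and $J=d_A$ that requires $C\gtrsim2^{-13\alpha\h}\sqrt{\h}$.
\item[(iii)] For each $\m\ge3$, one with $L=1$, uniform $\mu$ and small $\alpha$ that requires $C\gtrsim\sqrt{\m}$.
\item[(iv)] For each fixed $\alpha<1/3$, instances with $L=1$ and uniform $\mu$ that require arbitrarily large $C$.
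\end{enumerate}
\end{proposition}

\section{Interpretation and proof strategy of main theorem}\label{s:discussion}

\paragraph{Control via an effective number of nodes.}
We derive~\eqref{eq:main} from a stronger estimate. With probability at least $1-\delta$,
\begin{equation}\label{eq:strong}
 \Gap\le\big(\CJ\max\{B,K_{\h}\}\big)^\alpha\,\frac{1+\sqrt\kappa+3\sqrt{\log(1/\delta)}}{\sqrt N},
 \qquad
 \kappa\eqdef\begin{cases}\sum_{v\in\Gamma}(2\phi(v))^{2\alpha}&\text{if }L\ge2,\\[2pt] \min\{s,\m\}&\text{if }L=1.\end{cases}
\end{equation}
The quantity $\kappa$ plays the role of the number of nodes. Although $s$ is exponential in $\h$, we show that $\kappa\le\h+1/\alpha$ when $L\ge2$.

\paragraph{Independence of the graph size and the role of $\alpha$.}
If $L\ge2$ and $\alpha\ge1/2$, then $\kappa\le\sum_v2\phi(v)\le2$. Moreover, the labels of two different gates are at distance exactly
\begin{equation}\label{eq:labels}
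 \sqrt2\,\Big|\log\frac{\eta(\m-1)}{1-\eta}\Big|,
\end{equation}
so this number can serve as $K_{\h}$. In this range~\eqref{eq:strong} involves neither $\nu$ nor $\h$. In~\cite{KLN}, independence of the graph size is instead sought by taking $\alpha$ of order $1/\h$. Proposition~\ref{prop:sharp}(ii) shows that $C$ must then grow at least like $\sqrt{\h}$. It also shows that the threshold $\h^{-1}\log_2\h$ in Theorem~\ref{thm:main} is optimal up to a constant factor.

\subsection{An envelope-based proof strategy}

The argument of~\cite{KLN} builds on~\cite{KNP,DGKLN}, where a generalization gap is bounded by a Wasserstein distance on a finite metric space, which is then embedded in low dimension. In~\cite{KLN} the metric is the hitting-probability metric of~\cite{Boyd}, and the embedding theorems of~\cite{Neiman,HM} are combined to map its snowflake into the line. This last step cannot hold as stated. For $k$ points at mutual distance $1$, \cite[Proposition~A.1]{KLN} would give an embedding of distortion less than $5$, whereas the largest distance among $k$ distinct reals is at least $k-1$ times the smallest. The resulting concentration bound~\cite[Lemma~A.1]{KLN} fails for the uniform measure on $2N$ such points when $N$ is large, since a sample of size $N$ misses at least half of the mass. We know of no other proof of~\eqref{eq:main}.

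Our probabilistic step is standard. It is a weighted form of the argument by which Berend and Kontorovich~\cite[Theorem~2 and Lemma~8]{BK}, sharpening a result of Devroye~\cite{Devroye}, bound the $\ell^1$ error of an empirical distribution. The unweighted form costs a factor $\sqrt s$. This suffices for $\alpha\ge1/3$, where $\sqrt s\le M^{3\alpha/2}$, and the weights are what handle the smaller exponents.

The Perron vector of $\Gsc$ was already computed in~\cite{KLN}, in order to estimate a diameter. Propagating norm bounds through the layers is also familiar from~\cite{KLN} and from transductive Rademacher bounds such as that of Esser, Vankadara and Ghoshdastidar~\cite{EVG}, which involves the norm of the convolved features. What we add is to keep the row sums of the Laplacian node by node, and to use them as the weights.

\paragraph{Outline of the proof of Theorem~\ref{thm:main}.}
\begin{description}
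\item[Step 1.] Functions lying within $\omega$ of a fixed function, pointwise, generalize uniformly at a rate governed by $\|\omega\|_2/\sqrt N$ (Lemma~\ref{lem:box}).
\item[Step 2.] The losses of convolutional probes lie within a multiple of $(2\phi)^\alpha$ of the loss of the zero network. A geometric series bounds the $\ell^2$ norm of this envelope (Proposition~\ref{prop:envelope}).
\end{description}

\appendix

\section{Supplementary preliminaries on concentration}\label{a:conc}

We use McDiarmid's inequality~\cite{McD} in the following form. Let $Z$ be a function of $N$ independent random variables that changes by at most $c>0$ when any one of them is changed. Then $\mathbb P(Z>\mathbb EZ+\varepsilon)\le\exp(-2\varepsilon^2/(Nc^2))$ for all $\varepsilon>0$.

\begin{lemma}\label{lem:box}
Let $\lambda$ be a probability measure on a finite set $\mathscr X$, and let $\lambda^N$ be the empirical measure of $N$ independent samples. Fix $\delta\in(0,1)$, $a>0$, $\omega:\mathscr X\to[0,1]$, and $g:\mathscr X\to\R$ with $\max g-\min g\le a$. With probability at least $1-\delta$, every $F:\mathscr X\to\R$ with $|F-g|\le a\omega$ satisfies
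\[
 |\lambda F-\lambda^NF|\le a\,\frac{1+\|\omega\|_2+3\sqrt{\log(1/\delta)}}{\sqrt N},
 \qquad\text{where }\|\omega\|_2^2=\sum_{x\in\mathscr X}\omega(x)^2.
\]
\end{lemma}

\begin{proof}
For every such $F$, the left side is at most
\[
 Z\eqdef|\lambda g-\lambda^Ng|+a\sum_x\omega(x)\,|\lambda(x)-\lambda^N(x)|.
\]
The variances of $\lambda^Ng$ and $\lambda^N(x)$ are at most $a^2/N$ and $\lambda(x)/N$. By Cauchy--Schwarz,
\[
 \mathbb EZ\le\frac a{\sqrt N}\Big(1+\sum_x\omega(x)\sqrt{\lambda(x)}\Big)\le\frac{a(1+\|\omega\|_2)}{\sqrt N}.
\]
Changing one sample changes $Z$ by at most $3a/N$. Apply McDiarmid's inequality with $\varepsilon=3a\sqrt{\log(1/\delta)/N}$.
\end{proof}

\section{Proof of main theorem}\label{a:main}

The circuit and the convolutional layers enter through two estimates, which we prove after the theorem.

\begin{proposition}\label{prop:envelope}
The following hold.
\begin{enumerate}
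\item[(i)] $2\phi(v)\le1$ for all $v\in\Gamma$, and $\sum_{v\in\Gamma}(2\phi(v))^{2\alpha}\le\h+1/\alpha$.
\item[(ii)] If $L\ge2$, then $\|h(v)\|_2\le2\phi(v)B$ for all $h\in\mathcal H$ and $v\in\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a\eqdef(\CJ\max\{B,K_{\h}\})^\alpha$ and $g(v)\eqdef J(\mathbf 0,Q_\eta(v))^\alpha$. Since $|y^\alpha-z^\alpha|\le|y-z|^\alpha$ for $y,z\ge0$, assumption~\eqref{eq:assumptions} gives
\[
 \max g-\min g\le a,\qquad |F_h(v)-g(v)|\le(\CJ\|h(v)\|_2)^\alpha .
\]
If $L\ge2$, Proposition~\ref{prop:envelope} lets us apply Lemma~\ref{lem:box} on $\Gamma$ with $\omega=(2\phi)^\alpha$. This gives~\eqref{eq:strong}.

If $L=1$, then $h(v)=x_vW_1$. Thus $\|h(v)\|_2\le x_vB$, and $F_h$ and $g$ depend on $v$ only through the pair $(x_v,\mathfrak g_v)$. Apply Lemma~\ref{lem:box} to the image of $\mu$ on the set of pairs that occur, with $\omega(x,\mathfrak g)=x$. As $\|\omega\|_2^2\le\min\{s,\m\}$, we again obtain~\eqref{eq:strong}.

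Finally, $a\le(\CJ M)^\alpha$ and $M\ge2^{\h}$. So~\eqref{eq:strong} implies~\eqref{eq:main} with $C=3A$ whenever $A\ge1$ and $\kappa\le A^2M^{3\alpha}$. The four stated constants follow from
\begin{align*}
 \kappa&\le(1+\alpha\h)/\alpha\le e^{\alpha\h}/\alpha\le M^{3\alpha}/\alpha &&\text{if }L\ge2,\\
 \kappa&\le\m\le\m M^{3\alpha} &&\text{if }L=1,\\
 \kappa&\le s\le M\le M^{3\alpha} &&\text{if }\alpha\ge1/3,\\
 \kappa&\le2\h\le\h^3\le M^{3\alpha} &&\text{if }L,\h\ge2\text{ and }\alpha\ge\h^{-1}\log_2\h.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}(i)]
Set $\phi(T_{\nu^{\h}})\eqdef0$. For $0\le i<\nu^{\h}$, stationarity~\eqref{eq:stationary} gives
\[
 \phi(T_i)=2^{-i}\phi(\rt),\qquad \phi(v_{i+1})=\phi(T_i)-\phi(T_{i+1}).
\]
In particular $2\phi(\rt)=\phi(\rt)+\phi(T_0)\le1$. Also by~\eqref{eq:stationary}, the mass of a computation node is the sum of the masses of its children, and hence of the leaves below it. This sum telescopes:
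\begin{equation}\label{eq:perron}
 \phi(u_{l,j})=\phi(T_{j\nu^l})-\phi(T_{(j+1)\nu^l}).
\end{equation}
Therefore $2\phi(u_{l,j})\le2^{-j\nu^l}\le1$. Using $\nu\ge2$, $4\ge e$, and $\sum_{j\ge0}e^{-jy}\le1+1/y$ for $y>0$, we get
\[
 \sum_{v\in\Gamma}(2\phi(v))^{2\alpha}\le\sum_{l=1}^{\h}\sum_{j\ge0}e^{-j\alpha2^l}
 \le\sum_{l=1}^{\h}\Big(1+\frac1{\alpha2^l}\Big)\le\h+\frac1\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}(ii)]
By~\eqref{eq:stationary} and~\eqref{eq:laplacian}, the absolute sum of row $v$ of $\Delta_\Gamma$ is at most
\[
 \phi(v)+\frac12\sum_w\phi(v)P(v,w)+\frac12\sum_w\phi(w)P(w,v)=2\phi(v)\le1.
\]
Hence $|(\Delta_\Gamma^{\mathrm p}\mathbf y)_v|\le2\phi(v)\|\mathbf y\|_\infty$ for every $\mathbf y\in\R^\Gamma$. Recall that $\Delta_\Gamma$ is symmetric and $|\sigma(y)|\le|y|$. So, for $1\le l<L$, column $v$ of $\mathbf H_l$ has $\ell^\infty$ norm at most $2\phi(v)\beta_l$ times the largest absolute entry of $\mathbf H_{l-1}$. By induction, this norm is at most $2\phi(v)\beta_1\cdots\beta_l$. Take $l=L-1$, multiply by $W_L$, and use $\|\cdot\|_2\le\m^{1/2}\|\cdot\|_\infty$.
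\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Activations with $\sigma(0)\ne0$]\label{rem:offset}
The same argument covers any $1$-Lipschitz $\sigma$. Only $L\ge2$ is affected. Put
\[
 \mathbf b\eqdef\sigma(0)W_L\mathbf 1,\qquad
 \widetilde B\eqdef B+\m^{1/2}|\sigma(0)|\sum_{j=2}^{L-1}\prod_{l=j}^L\beta_l,\qquad
 \widetilde a\eqdef(\CJ\max\{\widetilde B,K_{\h}\})^\alpha.
\]
Use $|\sigma(y)|\le|\sigma(0)|+|y|$ in the first $L-2$ layers and $|\sigma(y)-\sigma(0)|\le|y|$ in the next. The last proof then gives $\|h(v)-\mathbf b\|_2\le2\phi(v)\widetilde B$. With $g_{\mathbf b}(v)\eqdef J(\mathbf b,Q_\eta(v))^\alpha$, write
\[
 F_h=(F_h-g_{\mathbf b})+(g_{\mathbf b}-g_{\mathbf b}(\rt))+g_{\mathbf b}(\rt).
\]
In absolute value, the first term is at most $\widetilde a(2\phi)^\alpha$ and the second is at most $\widetilde a$. The second depends only on the gate, and the third is constant. Apply Lemma~\ref{lem:box}, with $g=0$ and failure probability $\delta/2$, once on $\Gamma$ and once on the set of gates that occur. This yields~\eqref{eq:main} with $\widetilde B$ in place of $B$ and $C=6\max\{1/\alpha,\m\}^{1/2}$, or $C=6$ if $\alpha\ge1/3$. For $L=2$ we have $\widetilde B=B$.
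\end{remark}

\section{Proof of sharpness}\label{a:sharp}

Both constructions use the classical shattering obstruction to uniform convergence (see, e.g.,~\cite[Chapters~5 and~6]{SB}): some hypothesis singles out the nodes that were not sampled. The second has no convolutional layer, so it does not depend on the conventions of Remark~\ref{rem:conventions}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(i) and (ii)]
Take $\nu=\m=L=2$, $\mathrm p=1$, and integers $4\le\h\le n\le2^{\h-1}-1$. Let the gate set be $\{\mathrm{AND},\mathrm{OR}\}$, put $\mathrm{AND}$ at every node, and fill the tape with ones. Then $\mathbf x=\mathbf 1$ in every round. Choose $\eta$ so that the common label is the point $1\in\R$, and let $K_{\h}=1$. The loss $J(y,z)=|y-z|$ is $d_A$, and we may take $\CJ=2$.

Let $\mathbf z\eqdef\Delta_\Gamma\mathbf 1$. The rows of $\Delta_{\Gsc}$ sum to zero, so $z_v=-\sum_{w\notin\Gamma}\Delta_{\Gsc}(v,w)$. Thus $z_v=\phi(v)/2$ if $v$ is the root or lies on level $1$, and $z_v=0$ otherwise. By~\eqref{eq:perron}, $\phi(u_{1,j})=\frac34\,4^{-j}\phi(\rt)$, except that the factor $\frac34$ is absent for the last node of the level. With $U\eqdef\{u_{1,1},\dots,u_{1,n}\}$, it follows that
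\begin{equation}\label{eq:separated}
 z_v/z_u\in[0,\tfrac12]\cup[2,\infty)\qquad\text{for all }u\in U\text{ and }v\in\Gamma\setminus\{u\}.
\end{equation}
Each of the $\h+1$ levels of the tree has mass $\phi(\rt)$, and the tape has mass at most $2\phi(\rt)$. Hence $\phi(\rt)\ge1/(n+3)$, and $2/z_u\le6(n+3)4^n$ for $u\in U$.

Take $\sigma(y)=\max\{-1,\min\{y,1\}\}$. The function $\tau(y)\eqdef3\sigma(y)-\sigma(2y)-2\sigma(y/2)$ vanishes on $[0,\frac12]\cup[2,\infty)$, and $\tau(1)=1$. By~\eqref{eq:separated}, for each $S\subset U$,
\[
 h_S(v)\eqdef\sum_{u\in S}\tau(z_v/z_u)=\mathbf 1_{\{v\in S\}}\qquad(v\in\Gamma).
\]
All the $h_S$ belong to $\mathcal H$ if $d_1=3n$, $\beta_1=6(n+3)4^n$ and $\beta_2=6n$. For these values $M\le128\,n(n+3)4^n\le2^{5n}$, and so $\CJ M^{5/2}\le2^{13n}$.

Let $\mu$ give mass $1/(2n+1)$ to each node of $U$, and spread the remaining mass evenly over $\Gamma\setminus U$. Take $N=\lfloor n/2\rfloor$. Given any sample, let $S$ be the set of unsampled nodes of $U$. Then $F_{h_S}(v)=\mathbf 1_{\{v\notin S\}}$, so $\Gap\ge\mu(S)\ge n/(4n+2)\ge1/5$. This instance therefore requires
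\[
 C\gtrsim2^{-13\alpha n}\sqrt n.
\]
The choice $n=\h$ proves (ii). For (i), take $n=2^{\h-1}-1$, which makes $\mu$ uniform, and let $\h\ge4$ be the largest height for which $n\le1/\alpha$. Then $1/3\le\alpha n\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(iii) and (iv)]
Let $L=1$ and $\h\ge2$, and suppose that $s<2^\nu$ and $s\le\m\le2^s+1$. There are $2^{2^\nu}\ge\m$ Boolean functions of $\nu$ bits, and $2^{2^\nu-1}\ge s$ of them map $(1,\dots,1)$ to $1$. Assign distinct gates of the latter kind to the nodes of $\Gamma$, extend them to a gate set of size $\m$, and fill the tape with ones. Then $\mathbf x=\mathbf 1$, and $\mathcal H$ consists of the constant maps with values in $[-\beta_1,\beta_1]^{\m-1}$.

Suppose this cube contains points $\mathbf w_S$, indexed by $S\subset\Gamma$, at mutual distance at least $\rho>0$. By~\eqref{eq:labels}, we can choose $\eta$ so that the labels of distinct nodes are at distance $K_{\h}=\rho$. Define
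\[
 J(\mathbf y,\mathbf z)\eqdef\min\Big\{\rho,\ \min_{S\subset\Gamma,\ v\in\Gamma\setminus S}\max\big\{\|\mathbf y-\mathbf w_S\|_2,\|\mathbf z-Q_\eta(v)\|_2\big\}\Big\}.
\]
This loss satisfies~\eqref{eq:assumptions} with $\CJ=1$, and $J(\mathbf w_S,Q_\eta(v))=\rho\,\mathbf 1_{\{v\in S\}}$. Let $\mu$ be uniform and $N=\lfloor s/2\rfloor$. Taking $S$ to be the set of unsampled nodes gives $\Gap\ge\rho^\alpha/2$. The instance therefore requires
\begin{equation}\label{eq:depthone}
 C\gtrsim\sqrt s\,\big(\rho/M^{5/2}\big)^\alpha.
\end{equation}

For (iii), take $\h=2$ and $\nu=\m-1$, so that $s=\m<2^\nu$. Take $\beta_1=1$ and any distinct points $\mathbf w_S$ in the cube. For small $\alpha$, the last factor in~\eqref{eq:depthone} is at least $1/2$.

For (iv), fix $\h$ with $(1-3\alpha)\h>1$. Then $s<2^\nu$ for all large $\nu$. Take $\m=2^s+1$, $\beta_1=\nu^{\h}/\sqrt{\m}$, and $\mathbf w_S=\beta_1\big((-1)^{\#(S\cap S')}\big)_{S'\subset\Gamma}$. These vectors are orthogonal, so their mutual distance is $\beta_1\sqrt{2(\m-1)}\ge\nu^{\h}$. We may thus take $\rho=\nu^{\h}$, which gives $M=\nu^{\h}$. Since $s\ge\nu^{\h-1}$, \eqref{eq:depthone} gives $C\gtrsim\nu^{((1-3\alpha)\h-1)/2}$, which tends to infinity with $\nu$.
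\end{proof}

\begin{remark}\label{rem:offsetneeded}
Some dependence on $\sigma(0)$, as in Remark~\ref{rem:offset}, is necessary. Take the circuit, labels and loss of the first construction, with a tape of zeros and uniform $\mu$. Let $L=3$, $\mathrm p=N=1$, $W_l=\beta_l=1$ and $\sigma(y)=y+c$. This network outputs $h(v)=c(1+z_v)$, so $c^{-\alpha}F_h(v)\to(1+z_v)^\alpha$ as $c\to\infty$. The limit has a strict maximum at $\rt$. Hence $\Gap\to\infty$ on the event $V_1=\rt$, while $M$ stays fixed. For $\delta<1/s$, no constant independent of $\sigma(0)$ can then make~\eqref{eq:main} valid.
\end{remark}

\end{document}
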